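\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,booktabs,tabularx,float}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Id}{\mathrm{I}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Harm}{\mathrm{H}}
\newcommand{\nb}{\mathrm{nb}}

\title{Cartan-Coordinate Rigidity from a Path-Length Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The layers of a deep network give a chain of matrices, and a power-law exponent can be fitted to the singular values of each. The slack-aware rigidity theorem of Liu et al.\ bounds the motion of this exponent by interface margins and chart residuals. This paper gives a simpler proof of all four parts of that theorem, with the same hypotheses and constants. Twice the margin of an interface is exactly the length of a two-segment path on the real line joining the logarithmic norms of the adjacent layers. This identity replaces the transport lemma of the original proof: the radial estimate becomes the triangle inequality, and the mean value theorem finishes the argument as before. We also obtain the exact loss in the radial estimate, optimality of the constant in the $(\log M)/L$ drift bound, and a smaller margin bound for near-identity layers.
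\end{abstract}

\section{Introduction}

A residual network adds a learned correction to its state at every layer \cite{he}, and its linearization is a product of one matrix per layer. Spectra of trained weight matrices are often summarized by power-law fits \cite{martin}. For a chain $W_0,\dots,W_{L-1}$ with fitted singular values
\[
\sigma_i(W_k)\approx C_k\,i^{-\alpha_k},
\]
one may ask how quickly $\alpha_k$ can change with $k$.

Liu et al.\ answer this in the main theorem of their first article on Geometric and Spectral Alignment \cite[Theorem~4.16]{gsa1}. They assign to each interface an amplitude $\lambda_k$ and a slack $\eta_k^{\nb}$, and they bound the exponent drift using the margin $b_k=\log\lambda_k+\eta_k^{\nb}$. Their proof rests on a transport lemma \cite[Lemma~4.5]{gsa1}, which estimates the ratio of adjacent operator norms in two cases. The companion article uses the same argument for exact power laws with zero slack \cite[Theorem~2.11]{gsa2}. We know of no other proof.

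Here the margin is computed exactly. Start at $\log\|W_k\|_2$, climb to the logarithm of the largest of $\|W_k\|_2$, $\|W_{k+1}\|_2$ and $\|W_{k+1}W_k\|_2$, and descend to $\log\|W_{k+1}\|_2$. Then
\[
\begin{gathered}
\text{ascent}+\text{descent}=2b_k,
\qquad
\text{ascent}-\text{descent}=\text{radial step}\\
\Longrightarrow\quad
|\text{radial step}|\le 2b_k .
\end{gathered}
\]
Section~\ref{sec:setup} recalls the definitions, and Section~\ref{sec:main} contains the theorem and its whole proof. Section~\ref{sec:consequences} draws further consequences, on which the proof does not depend. No result of \cite{gsa1,gsa2} is assumed.

\subsection{Notation for the main statement}

Fix integers $d,L\ge2$. We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $[t]_+:=\max\{t,0\}$. Layers are indexed by $0,\dots,L-1$ and interfaces by $0,\dots,L-2$. A sum or maximum over $k$ without limits runs over all interfaces. For a sequence $z_0,\dots,z_{L-1}$, put
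\[
\Delta z_k:=z_{k+1}-z_k,
\qquad
\TV(z):=\sum_k|\Delta z_k|.
\]

\begin{table}[H]
\centering
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabularx}{\textwidth}{llX}
\toprule
\textbf{Quantity} & \textbf{Defined in} & \textbf{Meaning for the up--down path}\\
\midrule
Radial coordinate $\rho_d(P_k)$ & Definition~\ref{def:chain} & Starting height at interface $k$.\\
Slack $\eta_k^{\nb}$ & Definition~\ref{def:margin} & Height of the peak above $\log\|W_{k+1}W_k\|_2$.\\
Margin $b_k$ & Definition~\ref{def:margin} & Half the length.\\
Residual $r_k$ & Definition~\ref{def:chart} & Starting height minus the fitted height $g_d(\alpha_k)$.\\
\bottomrule
\end{tabularx}
\caption{The quantities of \cite{gsa1}, read on the real line.}
\end{table}

\section{Setup: normalized chains, interface margins, and the power-law chart}
\label{sec:setup}

All quantities in this section are those of \cite{gsa1}.

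\begin{definition}[Normalized chain and radial coordinate]
\label{def:chain}
A \emph{normalized chain} consists of invertible real $d\times d$ matrices $W_0,\dots,W_{L-1}$ with $\|W_k\|_F^2=d$. With $P_k:=W_k^\top W_k$, the radial coordinate of layer $k$ is
\begin{equation}\label{eq:rho}
\rho_d(P_k):=\frac12\log\frac{d\,\lambda_{\max}(P_k)}{\tr P_k}=\log\|W_k\|_2 .
\end{equation}
The last equality holds because $\lambda_{\max}(P_k)=\|W_k\|_2^2$ and $\tr P_k=d$.
\end{definition}

\begin{definition}[Amplitude, slack, and margin]
\label{def:margin}
At interface $k$, set
\[
\lambda_k:=\frac{\|W_{k+1}W_k\|_2}{\sqrt{\|W_{k+1}\|_2\|W_k\|_2}},
\qquad
\eta_k^{\nb}:=\left[\log\frac{\max\{\|W_k\|_2,\|W_{k+1}\|_2\}}{\|W_{k+1}W_k\|_2}\right]_+,
\]
and $b_k:=\log\lambda_k+\eta_k^{\nb}$.
\end{definition}

\begin{definition}[Power-law chart and residual]
\label{def:chart}
Let $\Harm_{d,s}:=\sum_{i=1}^d i^{-s}$ and $g_d(\alpha):=\frac12\log(d/\Harm_{d,2\alpha})$. Given a compact interval $I\subset(0,\infty)$ and exponents $\alpha_k\in I$, set
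\[
r_k:=\rho_d(P_k)-g_d(\alpha_k),
\qquad
m_d(I):=\min_{\alpha\in I}g_d'(\alpha).
\]
\end{definition}

The derivative $g_d'(\alpha)=\Harm_{d,2\alpha}^{-1}\sum_{i=1}^d i^{-2\alpha}\log i$ is continuous, and it is positive since $d\ge2$. Hence $m_d(I)>0$.

\section{Main result: slack-aware rigidity as a triangle inequality}
\label{sec:main}

The labels (C1)--(C4) match those of \cite{gsa1}. The exponents may be any points of $I$, so every chart rule allowed there is covered.

\begin{theorem}[Top-radial Cartan-coordinate rigidity; Liu et al.]
\label{thm:main}
For every normalized chain and all $\alpha_0,\dots,\alpha_{L-1}\in I$, the following hold.
\begin{enumerate}[label=(C\arabic*),leftmargin=2.8em]
\item \textbf{Radial displacement.} Whenever $0\le m<n\le L-1$,
\begin{equation}\label{eq:C1}
|\rho_d(P_n)-\rho_d(P_m)|\le 2\sum_{j=m}^{n-1}b_j .
\end{equation}

\item \textbf{Exponent displacement.} For such $m,n$, some $\xi$ between $\alpha_m$ and $\alpha_n$ satisfies
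\begin{equation}\label{eq:C2}
|\alpha_n-\alpha_m|
\le\frac{2\sum_{j=m}^{n-1}b_j+|r_n-r_m|}{g_d'(\xi)}
\le\frac{2\sum_{j=m}^{n-1}b_j+|r_n-r_m|}{m_d(I)} .
\end{equation}
For adjacent layers,
\begin{equation}\label{eq:local}
|\Delta\alpha_k|\le\frac{2b_k+|\Delta r_k|}{m_d(I)},
\end{equation}
where $|\Delta r_k|$ may be replaced by $\delta_k+\delta_{k+1}$ if $|r_j|\le\delta_j$ for all $j$.

\item \textbf{Total variation.} One has
\begin{equation}\label{eq:C3}
\TV(\alpha)\le\frac{2\sum_k b_k+\TV(r)}{m_d(I)},
\end{equation}
where $\TV(r)$ may be replaced by $2(L-1)\bar\delta$ if $|r_j|\le\bar\delta$ for all $j$.

\item \textbf{Uniform budgets.} If all interfaces satisfy $b_k\le B/L$ and $|\Delta r_k|\le R/L$, then
\begin{equation}\label{eq:C4a}
\max_k|\Delta\alpha_k|\le\frac{2B+R}{L\,m_d(I)} .
\end{equation}
If $M\ge1$ and all interfaces satisfy $\lambda_k\le M^{2/L}$, then $b_k\le(2\log M)/L+\eta_k^{\nb}$ and
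\begin{equation}\label{eq:C4b}
\TV(\alpha)\le\frac{4\log M+2\sum_k\eta_k^{\nb}+\TV(r)}{m_d(I)} .
\end{equation}
If moreover all $\eta_k^{\nb}$ and all $\Delta r_k$ vanish, then
\begin{equation}\label{eq:C4c}
\max_k|\Delta\alpha_k|\le\frac{4\log M}{L\,m_d(I)} .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Write $x_k:=\rho_d(P_k)=\log\|W_k\|_2$ and $y_k:=\log\|W_{k+1}W_k\|_2$, and let $h_k:=\max\{x_k,x_{k+1},y_k\}$. Definition~\ref{def:margin} reads
\[
\log\lambda_k=y_k-\tfrac12(x_k+x_{k+1}),
\qquad
\eta_k^{\nb}=h_k-y_k .
\]
So the ascent $u_k:=h_k-x_k\ge0$ and the descent $v_k:=h_k-x_{k+1}\ge0$ satisfy
\begin{equation}\label{eq:identity}
\boxed{\;u_k+v_k=2b_k,\qquad u_k-v_k=x_{k+1}-x_k.\;}
\end{equation}
Thus \eqref{eq:C1} is the triangle inequality $\bigl|\sum_{j=m}^{n-1}(u_j-v_j)\bigr|\le\sum_{j=m}^{n-1}(u_j+v_j)$.

Since $g_d(\alpha_k)=x_k-r_k$, the mean value theorem provides $\xi$ between $\alpha_m$ and $\alpha_n$, endpoints allowed, with
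\[
g_d'(\xi)(\alpha_n-\alpha_m)=(x_n-x_m)-(r_n-r_m).
\]
Together with \eqref{eq:C1} and $g_d'(\xi)\ge m_d(I)>0$, this gives \eqref{eq:C2}.

The rest is substitution. The choice $(m,n)=(k,k+1)$ gives \eqref{eq:local}, which implies \eqref{eq:C4a} and sums to \eqref{eq:C3}. Both replacements come from $|\Delta r_k|\le|r_k|+|r_{k+1}|$. The logarithm of $\lambda_k\le M^{2/L}$ gives the stated bound on $b_k$. Inserted in \eqref{eq:local}, that bound yields \eqref{eq:C4c}. Inserted in \eqref{eq:C3}, it yields \eqref{eq:C4b}, because $\frac{L-1}{L}\log M\le\log M$.
\end{proof}

\begin{remark}[The condition $M\ge1$]
In \cite{gsa1}, the condition $M\ge1$ is imposed when $M$ first appears in (C4), and it is not repeated for \eqref{eq:C4b}. It has to remain in force there. To see this, take $d=2$, $0<s<1$, a constant sequence of exponents, and
\[
W_k=\begin{pmatrix}0&\sqrt{2-s^2}\\ s&0\end{pmatrix}\quad\text{for all }k.
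\]
Then $\lambda_k=s$, $\eta_k^{\nb}=-\log s$ and $\TV(r)=0$. For $M=s^{L/2}$, the numerator in \eqref{eq:C4b} is $2\log s<0$. With $4\frac{L-1}{L}\log M$ in place of $4\log M$, the proof above gives \eqref{eq:C4b} for every $M>0$.
\end{remark}

\section{Consequences of the identity: equality, sharpness, and residual scaling}
\label{sec:consequences}

We keep the notation $x_k,y_k,h_k,u_k,v_k$ of the proof.

\subsection{Equality cases and extremal chains}

\begin{corollary}[Exact loss in the radial estimate]
\label{cor:loss}
The right side of \eqref{eq:C1} exceeds the left side by exactly $2\min\bigl\{\sum_{j=m}^{n-1}u_j,\sum_{j=m}^{n-1}v_j\bigr\}$. At a single interface,
\begin{equation}\label{eq:loss}
2b_k=|\rho_d(P_{k+1})-\rho_d(P_k)|
+2\left[\log\frac{\|W_{k+1}W_k\|_2}{\max\{\|W_k\|_2,\|W_{k+1}\|_2\}}\right]_+ .
\end{equation}
\end{corollary}

\begin{proof}
Apply $U+V-|U-V|=2\min\{U,V\}$ to the sums of \eqref{eq:identity}. For one interface, $\min\{u_k,v_k\}=[y_k-\max\{x_k,x_{k+1}\}]_+$.
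\end{proof}

\begin{remark}[Interfaces with positive slack]
If $\eta_k^{\nb}>0$, the last term of \eqref{eq:loss} vanishes. Measuring the margin of such an interface is therefore the same as measuring the size of its radial step.
\end{remark}

\begin{proposition}[Extremal power-law chains]
\label{prop:sharp}
For any $\alpha_0,\dots,\alpha_{L-1}\in I$, there is a normalized chain with $\sigma_i(W_k)=e^{g_d(\alpha_k)}i^{-\alpha_k}$ and
\[
r_k=0,\qquad \eta_k^{\nb}=0,\qquad 2b_k=|g_d(\alpha_{k+1})-g_d(\alpha_k)| .
\]
Consequently, for fixed $d$, $L$ and $I$ of positive length, none of the right sides of \eqref{eq:local}, \eqref{eq:C3} and \eqref{eq:C4c} can be multiplied by a constant less than $1$.
\end{proposition}

\begin{proof}
Let $\Sigma_k:=e^{g_d(\alpha_k)}\diag(1,2^{-\alpha_k},\dots,d^{-\alpha_k})$. Since $\|\Sigma_k\|_F^2=d$, its first diagonal entry is at least $1$ and its last is at most $1$. Fix an interface $k$, put $a:=\max\{\|\Sigma_k\|_2,\|\Sigma_{k+1}\|_2\}$, and consider the continuous function $f(Q):=\|\Sigma_{k+1}Q\Sigma_k\|_2$ on the rotation group $\SO(d)$.

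We use the usual rearrangement device of pairing the singular values in equal and in opposite order. First, $f(\Id)=\|\Sigma_k\|_2\|\Sigma_{k+1}\|_2\ge a$. Second, if $Q$ is antidiagonal with entries $\pm1$ and determinant $1$, then
\[
f(Q)=e^{g_d(\alpha_k)+g_d(\alpha_{k+1})}\max_{1\le i\le d}\,i^{-\alpha_{k+1}}(d+1-i)^{-\alpha_k}.
\]
The expression being maximized is log-convex in $i$, so the maximum occurs at $i=1$ or $i=d$. Thus $f(Q)$ is the first entry of one diagonal matrix times the last entry of the other, and $f(Q)\le a$. As $\SO(d)$ is connected, some $Q_{k+1}\in\SO(d)$ has $f(Q_{k+1})=a$.

Set $Q_0:=\Id$ and $W_k:=\Sigma_kQ_k$. Then $r_k=0$ and $\|W_{k+1}W_k\|_2=\max\{\|W_k\|_2,\|W_{k+1}\|_2\}$. So the slack vanishes, and \eqref{eq:loss} gives the value of $b_k$.

For the last assertion, let the exponents alternate between distinct $\beta,\gamma\in I$, and define $M$ by $(4\log M)/L=|g_d(\beta)-g_d(\gamma)|$. Then $\lambda_k=M^{2/L}$. In each of the three inequalities, the left side divided by the right side equals
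\[
\frac{m_d(I)\,|\beta-\gamma|}{|g_d(\beta)-g_d(\gamma)|}.
\]
This tends to $1$ as $\beta$ and $\gamma$ approach a minimizer of $g_d'$ on $I$.
\end{proof}

\subsection{Margins of near-identity residual layers}

\begin{corollary}[Margin bound for bounded generators]
\label{cor:nearid}
Every normalized chain satisfies $2b_k\le\rho_d(P_k)+\rho_d(P_{k+1})$. In particular, let $W_k=\sqrt d\,J_k/\|J_k\|_F$, where $J_k=\Id+tA_k$, $t\ge0$, $\|A_k\|_2\le C$ and $tC<1$. Then
\[
b_k\le\log\frac{1+tC}{1-tC}\le\frac{2tC}{1-tC}.
\]
\end{corollary}

\begin{proof}
Normalization gives $x_k,x_{k+1}\ge0$, and submultiplicativity gives $y_k\le x_k+x_{k+1}$. Hence $h_k\le x_k+x_{k+1}$, and \eqref{eq:identity} gives the first claim. The singular values of $J_k$ lie in $[1-tC,1+tC]$, so $\|W_k\|_2\le(1+tC)/(1-tC)$. Finally, $\log z\le z-1$.
\end{proof}

For $tC\le1/4$, this gives $b_k\le\frac83Ct$, compared with $18Ct$ in \cite[Corollary~4.22]{gsa1}.

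\section{Conclusion}

Twice the summed margins is the length of a path on the real line through the radial coordinates of the layers. Theorem~\ref{thm:main} says that displacement along this path is at most its length, and transfers the bound to the exponents through $g_d$. The proof uses no relation between the norm of a product and the norms of its factors.

\subsection{Relation to the earlier proof}

The proof in \cite{gsa1} is already elementary, and it does not use the Fisher--Bures geometry developed in that article. Its mean value step and final substitutions are retained here. The simplification is in the transport estimate, the only step that involves the definition of the margin.

The closest earlier idea is the inequality
\[
\max\{\|W_k\|_2,\|W_{k+1}\|_2\}\le e^{\eta_k^{\nb}}\|W_{k+1}W_k\|_2
\]
in the proof of \cite[Lemma~4.5]{gsa1}. That proof goes on to substitute the amplitude, compare the maximum with the geometric mean to get $b_k\ge0$, and split according to which layer has the larger norm. In each case it bounds the square root of a ratio and returns to logarithms. Putting the product norm inside the maximum turns the displayed inequality into an equality, and those steps are replaced by the single addition that gives \eqref{eq:identity}. Writing a displacement as ascent minus descent, and a length as their sum, is the classical idea behind Jordan's decomposition \cite{jordan}. The observation made here is that $2b_k$ is such a length.

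\end{document}
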